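# Consistency of the EEF and the MDL: Necessary and Sufficient Conditions and Exact Error Rates with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Kay showed that, as the noise level $\sigma\to0$, the minimum description length (MDL) criterion is inconsistent in the linear Gaussian model. They also stated a consistency theorem for the exponentially embedded family (EEF) criterion with Lipschitz signals and nearly isotropic, light-tailed noise. We replace both results by necessary and sufficient conditions that hold for arbitrary nested signal models. The condition for the EEF admits correlated and heavy-tailed noise, and it corrects the earlier theorem.

We then obtain an asymptotic equivalent of the error probability of the EEF for every subanalytic model, singular or not. The probability decays as a power of $\sigma$ in Gaussian or Laplacian noise, but only as a power of $1/\ln(1/\sigma)$ in Student noise. For sinusoids with unknown frequencies in white Gaussian noise, it is asymptotic to $C\sigma^3\sqrt{\ln(1/\sigma)}$ with an explicit constant $C$.

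**Index Terms:** Consistency, exponentially embedded families, minimum description length, model order selection, probability of error, tangent cone

## I. Introduction

The order of a signal model must often be chosen from a short but accurate data record. A selection rule should then be correct with probability tending to one as the noise vanishes, with the record length fixed. Ding and Kay [1] studied this property for Akaike's information criterion (AIC) [2], the MDL [3] and the EEF [4]. They proved that the first two are inconsistent in the linear Gaussian model. Their main theorem asserts that the EEF is consistent under two assumptions:

1. The signal is Lipschitz in its parameters.
2. The noise density $f$ has a locally Lipschitz logarithm, and $f(u_n)/f(v_n)\to\infty$ whenever $\|v_n\|-\|u_n\|\to\infty$.

The second assumption excludes correlated Gaussian noise, and also independent Laplacian or Student noise. The proof further needs a regular parameter estimate in each overfitted model, which is unavailable for sinusoids with unknown frequencies.

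Later work has concentrated on linear models in Gaussian noise. Consistent variants of the MDL and of the Bayesian information criterion appear in [5], [6]. Kallummil and Kalyani [7] obtained necessary and sufficient conditions on the penalty and studied convergence rates, and sparse regression is treated in [8], [9]. For sinusoids in Gaussian noise, Nadler and Kontorovich [10] related overestimation to the extremes of the periodogram. Kharin [11] gave consistency conditions and approximate error probabilities, which rely on near orthogonality when the frequencies are estimated.

We characterize the consistency of these criteria with no regularity assumption on the signals. We also find the exact asymptotic error probability of the EEF in nonlinear and singular models with fixed record length. We know of no earlier result of either kind in this generality.

Several of our tools are classical. Tangent cones describe the limit law of a likelihood ratio, as shown by Chernoff [12] and, for singular algebraic models, by Drton [13]. A limit law does not determine a vanishing error probability, so we need a version that is accurate in the tail. The Gaussian constant is the leading term of the Hotelling–Weyl tube formula [14], and for sinusoids it has the form found by Davies [15] for chi-square processes. We also use the volume theorem of Comte, Lion and Rolin [16]. Related asymptotics for Gaussian integrals over subanalytic sets, and for tails of homogeneous functionals, appear in [17], [18].

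Section II sets up the problem. Sections III and IV give the conditions for the MDL and for the EEF. Section V states the error rates, Section VI evaluates them for two models, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Statement

Let $N\ge2$, and let $\{0\}=S_0\subseteq S_1\subseteq\dots\subseteq S_M$ be arbitrary subsets of $\mathbb R^N$. The set $S_i$ consists of the signals allowed by model $\mathcal H_i$. This model is charged for $k_i$ parameters, where $1\le k_1<\dots<k_M$ are integers. In the general theorem of [1], $k_i=i$, and $S_i$ is the image of a Lipschitz map on $\mathbb R^M$ with its last $M-i$ arguments set to zero. We call this a *Lipschitz family*.

We observe
$$x=s+\sigma u,$$
where the scale $\sigma$ is known. The signal $s$ has *true order* $p\ge1$ if
$$s\in S_p,\qquad \delta:=\operatorname{dist}(s,S_{p-1})>0 .$$
The same separation is assumed in [1, Appendix E]. We make the following assumption throughout. It is implied by the noise assumption of [1].

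**Assumption A.** The density $f$ of $u$ is continuous and positive, and tends to zero at infinity.

Put $\varphi=-\ln f$, $\varphi_*=\min\varphi$ and $m(r)=\min_{\|v\|\ge r}\varphi(v)$. The function $m$ is nondecreasing and tends to infinity. The log-likelihood ratio statistic of $\mathcal H_i$ against noise alone is
$$l_i=2\,[\varphi(u+s/\sigma)-\psi_i],\qquad \psi_i=\inf_{t\in S_i}\varphi\Big(u-\frac{t-s}{\sigma}\Big). \tag{1}$$
Thus $0\le l_1\le\dots\le l_M$. Taking $t=s$ when $i\ge p$, and using the separation when $i<p$, gives
$$\varphi_*\le\psi_i\le\varphi(u)\quad(i\ge p),\qquad \psi_i\ge m(\delta/\sigma-\|u\|)\quad(i<p). \tag{2}$$

The MDL and the AIC maximize $l_i-\kappa k_i$ over $1\le i\le M$, with $\kappa=\ln N$ and $\kappa=2$ respectively. The EEF maximizes
$$EEF(i)=\Big(l_i-k_i-k_i\ln\frac{l_i}{k_i}\Big)\mathbf 1\{l_i>k_i\}.$$
Let $P_e$ be the probability that $p$ is not the unique maximizer. A rule is *consistent at $s$* if $P_e\to0$ as $\sigma\to0$. We write $\ln^+z=\ln\max(z,1)$, and $\sim$ means that a ratio tends to one.

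## III. Inconsistency of the MDL and the AIC

The MDL and the AIC fail unless the larger models add nothing to $S_p$ at first order near $s$. This condition does not depend on the noise density.

**Theorem 1 (Condition for the MDL and the AIC).** *Each of these rules is consistent at $s$ if and only if*
$$\sup\{\operatorname{dist}(t,S_p):t\in S_M,\ \|t-s\|\le r\}=o(r)\qquad(r\to0). \tag{3}$$

*Proof:* Assume (3) and fix $u$. For $j<p$, (2) gives $l_p-l_j\to\infty$. The set $\{v:\varphi(v)\le\varphi(u)\}$ is bounded, so the infimum defining $\psi_M$ may be restricted to $\|t-s\|=O(\sigma)$. By (3), these points lie within $o(\sigma)$ of $S_p$. Since $\varphi$ is uniformly continuous on compact sets, $l_M-l_p\to0$. The rule therefore selects $p$ for all small $\sigma$, and $P_e\to0$ by dominated convergence.

If (3) fails, there are $c>0$ and points $t_n\in S_M$ with $t_n\to s$ and $\operatorname{dist}(t_n,S_p)\ge c\|t_n-s\|>0$. Choose $R$ so large that
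$$2m(cR-1)-2\max_{\|v\|\le1}\varphi(v)>\kappa k_M .$$
Set $\sigma_n=\|t_n-s\|/R$ and $v_n=(t_n-s)/\sigma_n$. If $\sigma=\sigma_n$ and $\|u-v_n\|\le1$, then $\psi_M\le\varphi(u-v_n)$ and $\psi_p\ge m(cR-1)$. Hence order $M$ is strictly preferred to order $p$. Since $\|v_n\|=R$, the probability of this event is bounded away from zero. ∎

## IV. Consistency of the EEF

### A. A Necessary and Sufficient Condition

**Theorem 2 (Condition for the EEF).** *The following properties of the noise density are equivalent.*

*(a) The EEF is consistent for every nested family, at every signal that has a true order.*

*(b) The same holds for every Lipschitz family.*

*(c) For all $s\ne0$ and $c>0$,*
$$\frac{\ln^+\varphi(u+rs)}{m(cr)}\xrightarrow{P}0\qquad(r\to\infty). \tag{4}$$

Condition (4) holds if, for large $\|v\|$, $\varphi(v)$ lies between two positive powers of $\|v\|$. It also holds if $\varphi(v)$ lies between two positive multiples of $\ln\|v\|$. This covers Gaussian noise with any nonsingular covariance and finite Gaussian mixtures. It also covers independent and identically distributed (IID) Laplacian, generalized Gaussian, logistic, Student and Cauchy noise. For all of these, no continuity or parameter identifiability is required of the signal model.

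The proof rests on a deterministic comparison.

**Lemma 1.** *For $i<j$,*
$$EEF(j)-EEF(i)=\int_{l_i}^{l_j}\Big(1-\frac{k_i}{l}\Big)^+dl-\int_{k_i}^{k_j}\ln^+\frac{l_j}{k}\,dk. \tag{5}$$
*Consequently,*
$$\tfrac12(l_j-l_i)-k_j-k_j\ln^+l_j\;\le\; EEF(j)-EEF(i)\;\le\; l_j-l_i-(k_j-k_i)\ln^+\frac{l_j}{k_j}. \tag{6}$$

*Proof:* As a function of $(k,l)$, the EEF score has derivative $(1-k/l)^+$ in $l$ and $-\ln^+(l/k)$ in $k$. Integrating first in $l$ and then in $k$ gives (5). The first integrand lies in $[0,1]$ and is at least $1/2$ for $l\ge2k_i$. The second lies between $\ln^+(l_j/k_j)$ and $\ln^+l_j$. ∎

*Proof of Theorem 2:* Clearly (a) implies (b), and Appendix A shows that (b) implies (c). Assume (c).

For $j>p$ and fixed $u$, (1) and (2) give
$$l_j-l_p\le2[\varphi(u)-\varphi_*],\qquad l_j\ge2[\varphi(u+s/\sigma)-\varphi(u)]\to\infty .$$
By the upper bound in (6), $EEF(j)-EEF(p)\to-\infty$.

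For $j<p$ and $\|u\|\le\delta/(2\sigma)$, the lower bound gives
$$EEF(p)-EEF(j)\ge m\Big(\frac{\delta}{2\sigma}\Big)-\varphi(u)-k_p\ln^+\varphi(u+s/\sigma)-O(1).$$
By (4), the right side divided by $m(\delta/(2\sigma))$ tends to one in probability. This proves (a). ∎

### B. Two Cases of Inconsistency

The EEF can fail even in a linear model. In both examples below, $k_i=i$ and $S_i$ is spanned by the first $i$ coordinate vectors.

*Example 1 (One impulsive sample).* Take $N=5$, $M=p=4$ and $s=[1,0,0,1,0]^T$. Let the noise samples be independent, with $u_4$ standard Cauchy and the others standard Gaussian. For each $u$,
$$l_4-l_1=u_2^2+u_3^2+2\ln[1+(u_4+1/\sigma)^2]\sim4\ln(1/\sigma),\qquad \ln l_4\sim2\ln(1/\sigma).$$
By (6), $EEF(4)-EEF(1)\le(-2+o(1))\ln(1/\sigma)$. Thus $P_e\to1$ for the EEF, while the MDL is consistent by Theorem 1.

*Example 2 (The assumptions of [1] are not sufficient).* Let $\varphi(v)=\varphi_*+\chi(\|v\|)$, where $\chi$ is smooth and increasing and equals $r^2$ near zero. For large $r$, require $\chi'(r)\ge1$ and $\chi(r+1)\ge e^{3\chi(r)}$. Such a function is obtained by imposing $\chi(r+\frac12)=e^{3\chi(r)}$ at large multiples of $\frac12$ and interpolating. Take $N=3$, $M=p=2$ and $s=[\sqrt3,1,0]^T$. Both assumptions of [1] hold.

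Fix $u$ and put $X=\chi(1/\sigma+\|u\|)$. For small $\sigma$,
$$l_2-l_1\le2X,\qquad l_2\ge2\chi(2/\sigma-\|u\|)-2\chi(\|u\|)\ge e^{3X}.$$
By (6), $EEF(2)-EEF(1)\le\ln2-X\to-\infty$, so $P_e\to1$.

The argument in [1] shows that $l_p-l_j$ diverges for $j<p$, but not that it outgrows $\ln l_p$. Condition (4) supplies this comparison.

## V. Probability of Error of the EEF

### A. The General Case

To obtain exact rates we use *globally subanalytic* sets [19]. This class contains all semialgebraic sets and all images of compact boxes under real analytic maps. A function is called globally subanalytic if its graph is. Singular points and unidentifiable parameters are allowed.

**Assumption B.** For $i\ge p$, the intersection of $S_i$ with some ball centered at $s$ is globally subanalytic.

We consider two classes of noise.

- **(H)** $\varphi=\varphi_*+\gamma$, where $\gamma$ is globally subanalytic and $\gamma(rv)=r^\beta\gamma(v)$ for all $r>0$, with $\beta>0$. Examples are Gaussian noise with any nonsingular covariance ($\beta=2$), IID Laplacian noise ($\beta=1$), and IID generalized Gaussian noise with rational shape $\beta$.
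- **(S)** The samples are IID Student with a rational number $\nu>0$ of degrees of freedom.

For $i\ge p$, the *tangent cone* $T_i$ is the closed cone of all limits of $(t_n-s)/r_n$ with $t_n\in S_i$ and $r_n\downarrow0$. Define
$$\bar\psi_i(v)=\min_{t\in T_i}\varphi(v-t),\qquad D_j=2(\bar\psi_p-\bar\psi_j),\qquad\Delta_j=k_j-k_p\qquad(j>p).$$
The functions $D_j$ are continuous. Under (H) they are also homogeneous of degree $\beta$, and we put
$$\rho_j=\max_{v\ne0}\frac{D_j(v)}{2\gamma(v)}\in[0,1].$$
Taking $v\in T_j\setminus T_p$ shows that $\rho_j>0$ exactly when $T_j\ne T_p$. The next theorem is proved in Appendix B.

**Theorem 3 (Exact rate of the EEF).** *Let Assumption B hold, and let $T_M\ne T_p$. In each case below there are a constant $C>0$, a rational number $b$ and an integer $h\ge0$ for which the stated relation holds.*

*(a) Under (H), the EEF satisfies*
$$P_e\sim C\,\sigma^{a}\Big(\ln\frac1\sigma\Big)^{b}\Big(\ln\ln\frac1\sigma\Big)^{h},\qquad a=\frac\beta2\,\min_{j>p,\ \rho_j>0}\frac{\Delta_j}{\rho_j}. \tag{7}$$
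*For the MDL and the AIC, $P_e\to\Pr\{D_j(u)>\kappa\Delta_j\text{ for some }j>p\}>0$.*

*(b) Under (S), the EEF satisfies*
$$P_e\sim C\Big(\ln\frac1\sigma\Big)^{-b}\Big(\ln\ln\frac1\sigma\Big)^{h},\qquad b>0. \tag{8}$$

*If instead $T_M=T_p$, the error probability of the EEF decays faster than every power of $\sigma$ under (H), and faster than every power of $1/\ln(1/\sigma)$ under (S).*

If $\varphi-\gamma$ is only bounded, as for the Gaussian mixtures in [1], then (7) still holds up to constant factors.

The exponent $a$ depends on the geometry as well as on the parameter counts. For example, let $M=p+1$. Suppose that near $s$ the set $S_p$ is a line, and that $S_{p+1}$ adds a second line through $s$ at an angle $\alpha$. In white Gaussian noise, $\rho_{p+1}$ is the largest eigenvalue of the difference of the two projectors, which is $\sin\alpha$. Hence $a=\Delta_{p+1}/\sin\alpha$.

### B. The Generic Case

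Let $p<M$. The rate has a closed form when
$$T_p\text{ is a linear subspace},\qquad T_{p+1}+T_p=T_{p+1},\qquad T_{p+1}\ne T_p. \tag{9}$$
The cone $T_{p+1}$ need not be linear or convex. Let
$$\Lambda=\{v\in T_{p+1}:\ v\perp T_p,\ \|v\|=1\}$$
be the set of new directions offered by $\mathcal H_{p+1}$. Write $d-1$ for its dimension and $|\Lambda|\in(0,\infty)$ for its $(d-1)$-dimensional volume. When $d=1$, this is the number of its points. The next two results are proved in Appendices C and D.

**Theorem 4 (Explicit exponent and constant).** *Let Assumption B and (9) hold. Under (H), $a=\beta(k_{p+1}-k_p)/2$. If $u$ is standard Gaussian, the EEF satisfies*
$$P_e\sim\frac{|\Lambda|}{(2\pi)^{d/2}}\,\tau^{d/2-1}e^{-\tau/2},\qquad\tau=\int_{k_p}^{k_{p+1}}\ln\frac{\|s\|^2}{k\sigma^2}\,dk. \tag{10}$$

The last requirement in (9) says that the added parameters have a first-order effect. The other two hold at almost every smooth point of the true model.

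**Lemma 2.** *Suppose that, inside an open ball, $S_p$ is a smooth submanifold and $S_{p+1}$ is globally subanalytic. Then the first two requirements in (9) hold at almost every point of $S_p$ in that ball.*

## VI. Examples

The two models below were simulated in [1]. Here we evaluate their error probabilities analytically.

### A. Linear Signal

Let $S_i$ be a subspace of dimension $k_i=i$, and let $p<M$. Then (9) holds with $d=1$ and $|\Lambda|=2$. In white Gaussian noise,
$$P_e\sim\Big[\frac{2(p+1)^{p+1}}{\pi e\,p^p}\Big]^{1/2}\frac{\sigma/\|s\|}{\sqrt{\ln(\|s\|^2/\sigma^2)}}.$$
This special case also follows from the $\chi^2_1$ tail, and serves as a check on (10). In IID Laplacian noise, Theorem 4 gives $P_e=\sigma^{1/2+o(1)}$.

### B. Non-Linear Signal

Let $S_i$ consist of the sums of at most $i$ real sinusoids with frequencies in $(0,\pi)$, sampled at $n=0,\dots,N-1$. Let $k_i=3i$, and let $u$ be standard Gaussian. The true signal is
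$$s[n]=\sum_{i=1}^pA_i\cos(\omega_in+\vartheta_i),$$
with $A_i>0$ and distinct $\omega_i$. Let $V$ be the span of the $3p$ vectors $\cos\omega_in$, $\sin\omega_in$ and $n\sin(\omega_in+\vartheta_i)$. For $\omega\in(0,\pi)$ different from all $\omega_i$, let $P(\omega)$ be the orthogonal projector onto the span of the components of $\cos\omega n$ and $\sin\omega n$ orthogonal to $V$.

**Theorem 5 (Number of sinusoids).** *Let $p<M$ and $N\ge4p+4$. Then $P(\omega)$ has rank two and extends analytically to $[0,\pi]$. The EEF satisfies*
$$P_e\sim|\Lambda|\Big[\frac{3\,(3p+3)^{3p+3}}{(2\pi e)^3(3p)^{3p}}\Big]^{1/2}\frac{\sigma^3}{\|s\|^3}\sqrt{\ln\frac{\|s\|^2}{\sigma^2}},\qquad|\Lambda|=\int_0^\pi\!\!\oint\|P'(\omega)v\|\,dv\,d\omega, \tag{11}$$
*where the inner integral is taken by arc length over the unit circle in the range of $P(\omega)$. For the MDL and the AIC,*
$$\lim_{\sigma\to0}P_e\ \ge\ \Pr\Big\{\max_{0\le\omega\le\pi}\|P(\omega)u\|^2>3\kappa\Big\}\ \ge\ e^{-3\kappa/2}, \tag{12}$$
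*and the first inequality is an equality if $M=p+1$.*

The proof is in Appendix E. It needs no minimum frequency separation and no large-$N$ approximation. The experiment in [1] has $N=20$, $p=2$ and $M=3$, so (12) identifies the error floors observed there.

## VII. Conclusion

For arbitrary nested models with known noise scale, the MDL and the AIC are consistent exactly under the tangency condition (3). The EEF is consistent for all such models exactly under the tail condition (4). For subanalytic models its error probability is given by (7) or (8). The exponent $a$ is explicit throughout class (H), and the whole expression is explicit in the generic Gaussian case. In the remaining cases we have proved that $C$, $b$ and $h$ exist, but have not given closed forms for them.

## Appendix A: Necessity of Condition (4)

Suppose (4) fails. Then there are $s\ne0$, numbers $c,\epsilon>0$ and a sequence $r_n\to\infty$ such that the events
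$$B_n=\{\ln^+\varphi(u+r_ns)>\epsilon\,m(cr_n)\}$$
have probability at least $\epsilon$. Decreasing $c$ enlarges $B_n$, so we may assume $c\le\|s\|$.

The set $\Omega=\{t:\|t-s\|\ge c/2\}$ contains $0$. Since $N\ge2$, any two of its points are joined by a rectifiable path inside it. Joining the points of a countable dense subset at unit speed gives a Lipschitz curve $\zeta:\mathbb R\to\Omega$ with $\zeta(0)=0$ and dense image.

Choose $M=p$ with $(p-1)\epsilon\ge3$, and consider the Lipschitz family generated by $\theta\mapsto\zeta(\theta_1)+\theta_ps$. Here $S_1=\dots=S_{p-1}=\zeta(\mathbb R)$, and $s$ has true order $p$.

Choose $R$ with $\Pr\{\|u\|>R\}\le\epsilon/2$. Let $\sigma=1/r_n$ with $n$ large, and let $u\in B_n$ satisfy $\|u\|\le R$. If $\|v\|\ge cr_n$, then $s+\sigma(u-v)\in\Omega$. By density and continuity, $\psi_1\le m(cr_n)$. Also, (1) and (2) give $l_p\ge\varphi(u+r_ns)$ for large $n$. Hence (6) yields
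$$EEF(p)-EEF(1)\le2m(cr_n)-(p-1)\epsilon\,m(cr_n)+O(1)<0 .$$
Thus $P_e\ge\epsilon/2$ along this sequence, and (b) fails. ∎

## Appendix B: Proof of Theorem 3

We use two published facts.

**(F1)** [19] Globally subanalytic sets are closed under Boolean operations and projections. Infima, suprema and limits of globally subanalytic families are therefore globally subanalytic. A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. In particular, it has a limit if it is bounded, and it is $O(r^\alpha)$ for some $\alpha>0$ if it tends to zero.

**(F2)** [16] Let $\{X_\epsilon\}_{\epsilon>0}$ be a globally subanalytic family of sets of finite volume. Then $\operatorname{vol}X_\epsilon$ is a polynomial in finitely many globally subanalytic functions of $\epsilon$ and their logarithms. By (F1), it either vanishes for all small $\epsilon$ or is asymptotic to $C\epsilon^q(\ln1/\epsilon)^h$, with $C>0$, $q$ rational and $h$ a nonnegative integer.

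**Lemma 3.** *Under Assumption B, there are $C,\alpha>0$ such that, for $i\ge p$, $\|v\|\le1$ and small $r$,*
$$\big|\operatorname{dist}(v,(S_i-s)/r)-\operatorname{dist}(v,T_i)\big|\le Cr^\alpha .$$

*Proof:* The first distance depends only on the part of $S_i$ within $2r$ of $s$. It is globally subanalytic in $(r,v)$, bounded by one, and 1-Lipschitz in $v$. By (F1) it converges for each $v$ as $r\to0$, and the Lipschitz bound makes the convergence uniform.

Approximate nearest points have cluster points in $T_i$, so the limit is at least $\operatorname{dist}(v,T_i)$. Every point of $T_i$ is approached along some sequence $r_n\to0$, so the limit is at most $\operatorname{dist}(v,T_i)$. Now apply (F1) to the supremum over $v$ of the absolute difference. ∎

*Step 1: Reduction to the tangent cones.* Let $\lambda=\ln(1/\sigma)$. Fix $K>0$ and let $E=\{\|u\|\le\lambda^K\}$. All estimates in this step are uniform on $E$.

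For both noise classes, $\{v:\varphi(v)\le\varphi(u)\}$ lies in a ball of radius $\lambda^{O(1)}$. For $i\ge p$, the numbers $\psi_i$ and $\bar\psi_i(u)$ are the infima of $\varphi(u-w)$ over $(S_i-s)/\sigma$ and over $T_i$. Both sets contain $0$, so both infima may be restricted to $\|w\|\le R$ with $R=\lambda^{O(1)}$. By Lemma 3 with $r=\sigma R$, each such point of either set lies within $O(\sigma^\alpha R^{1+\alpha})$ of the other set.

Under (S), $\varphi$ is Lipschitz. Under (H), applying (F1) to the modulus of continuity shows that $\gamma$ is Hölder on the unit ball. By homogeneity, its Hölder constant on a ball of radius $\lambda^{O(1)}$ is $\lambda^{O(1)}$. In both cases, therefore,
$$l_j-l_p=D_j(u)+o(1)\qquad(j>p). \tag{13}$$

Define $L$ by $e^L=2\gamma(s)\sigma^{-\beta}$ under (H). Under (S), define it by $e^L=2n_0(\nu+1)\lambda$, where $n_0$ is the number of nonzero samples of $s$. The form of $\varphi$ gives, for some $c_0>0$,
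$$2\varphi(u+s/\sigma)\sim e^L,\qquad\varphi(u)=o(e^L),\qquad m(\delta/\sigma-\|u\|)\ge c_0e^L .$$
By (1) and (2), $l_j\sim e^L$ for $j\ge p$, and $l_p-l_j\ge c_0e^L$ for $j<p$. By (6), every order below $p$ then loses to $p$ for small $\sigma$. For $j>p$, (5) and (13) give
$$EEF(j)-EEF(p)=D_j(u)-\Delta_j(L-c_j)+o(1),\qquad c_j=\frac1{\Delta_j}\int_{k_p}^{k_j}\ln k\,dk\ge0 .$$

Put
$$F(L)=\Pr\{D_j(u)>\Delta_j(L-c_j)\text{ for some }j>p\}.$$
For every $\eta>0$ and all small $\sigma$, we have shown that
$$F(L+\eta)-\Pr\{E^c\}\le P_e\le F(L-\eta)+\Pr\{E^c\}. \tag{14}$$
Under (H) with $K\beta>1$, $\Pr\{E^c\}$ decays faster than every power of $\sigma$. Under (S) it is $O(\lambda^{-K\nu})$, and $K$ is arbitrary.

If $T_M=T_p$, then $F(L)=0$ for large $L$, which proves the last assertion of the theorem. Otherwise we will show that
$$F(L)\sim C\,e^{-yL}L^{b'}(\ln L)^{h'}\qquad\text{with }C,y>0. \tag{15}$$
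Taking $K$ large in (14), and letting first $\sigma\to0$ and then $\eta\to0$, then gives $P_e\sim F(L)$.

*Step 2: Class (H).* Put $n=N/\beta$. By homogeneity, $Z=\gamma(u)$ has density $z^{n-1}e^{-z}/\Gamma(n)$ and is independent of the direction of $u$. That direction has the same law as the direction of a point $\xi$ uniformly distributed on $\{\gamma\le1\}$.

The functions $H_j=D_j/(\Delta_j\gamma)$ depend only on direction. The largest value of $H=\max_jH_j$ is $1/y$, where $y=a/\beta$. Let $\epsilon=1/L$ and $c=\max_jc_j$, and define
$$G(\epsilon,z)=\Pr\{(y+\epsilon z)H_j(\xi)>1-\epsilon c_j\text{ for some }j\},\qquad G_0(t)=\Pr\{(y+t)H(\xi)>1\}.$$
The function $G_0$ is nondecreasing and vanishes for $t\le0$. It is positive for $t>0$ because $H$ is continuous away from the origin. If $\epsilon c\le1/2$, then
$$G_0(\epsilon z)\le G(\epsilon,z)\le G_0\Big(\frac{\epsilon(z+cy)}{1-\epsilon c}\Big)\le G_0\big(2\epsilon(z+cy)\big). \tag{16}$$
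Conditioning on $Z=yL+z$ gives
$$F(L)=\frac{(yL)^{n-1}e^{-yL}}{\Gamma(n)}\int_{-cy}^\infty\Big(1+\frac{\epsilon z}{y}\Big)^{n-1}e^{-z}\,G(\epsilon,z)\,dz. \tag{17}$$

By (F2), $G_0(t)\sim C_1t^q(\ln1/t)^h$, and $q\ge0$ since $G_0\le1$. It follows that, for small $\epsilon$ and all $w>0$,
$$G_0(w\epsilon)\le C_2\max(1,w)^q\,G_0(\epsilon). \tag{18}$$
To see this, fix a small $t_0>0$. For $w\le1$, use monotonicity. For $1<w\le t_0/\epsilon$, use the asymptotic formula. For $w>t_0/\epsilon$, use $G_0\le1\le(w\epsilon/t_0)^q$.

Now fix $z$. By (16) and (18), the ratio $G(\epsilon,z)/G_0(\epsilon)$ is bounded as $\epsilon\to0$. Its numerator is also governed by (F2), so the ratio has a finite limit $g(z)$. By (16), $g(z)\ge z^q$ for $z>0$.

On the range of integration in (17), $1+\epsilon z/y\ge1/2$. The integrand divided by $G_0(\epsilon)$ is therefore at most a constant times $(1+|z|)^{n+q}e^{-z}$. Dominated convergence yields
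$$F(L)\sim\frac{(yL)^{n-1}e^{-yL}}{\Gamma(n)}\,G_0(1/L)\int_{-cy}^\infty e^{-z}g(z)\,dz,$$
and the integral is finite and positive. This is (15). Since $L=\beta\ln(1/\sigma)+\ln(2\gamma(s))$, we obtain (7) with $b=n-1-q$. This number is rational because $\beta$ is rational by (F1).

For the MDL and the AIC, (13) holds at every fixed $u$, and $l_p-l_j\to\infty$ for $j<p$. Also $\Pr\{D_j(u)=\kappa\Delta_j\}=0$, since $Z$ has a density and is independent of $H_j(u)$. Dominated convergence gives the stated limit. It is positive because $D_M$ is continuous, homogeneous and not identically zero.

If $\varphi-\gamma$ is only bounded, each $l_i$ changes by $O(1)$ and the density changes by a bounded factor. Then (14) holds up to constant factors with a fixed large $\eta$. This proves the remark after the theorem.

*Step 3: Class (S).* Since $\nu$ is rational, $f$ is semialgebraic. Hence
$$e^{D_j(v)}=\Big(\frac{\max_{t\in T_j}f(v-t)}{\max_{t\in T_p}f(v-t)}\Big)^2$$
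is globally subanalytic. With $\epsilon=e^{-L}$, the probability $F(L)$ is the volume of
$$\{(v,z):\ 0<z<f(v),\ \ (\epsilon e^{c_j})^{\Delta_j}e^{D_j(v)}>1\text{ for some }j>p\}.$$
These sets form a globally subanalytic family.

For $v\in T_M\setminus T_p$, we have $D_M(rv)\ge2[m(r\operatorname{dist}(v,T_p))-\varphi(0)]\to\infty$ as $r\to\infty$. Thus $F(L)>0$ for all $L$. Since also $F(L)\to0$, (F2) gives $F(L)\sim Ce^{-qL}L^h$ with rational $q>0$. This has the form (15). As $e^L$ is a constant multiple of $\ln(1/\sigma)$, (8) follows. ∎

## Appendix C: Proof of Theorem 4

Take $w\in T_{p+1}\setminus T_p$, and let $t_*$ minimize $\gamma(w-t)$ over $t\in T_p$. By (9), $v=w-t_*$ is a nonzero point of $T_{p+1}$, and $\bar\psi_p(v)=\varphi(v)$. Hence $D_{p+1}(v)=2\gamma(v)$ and $\rho_{p+1}=1$. Since $\rho_j\le1$ and $\Delta_j$ increases with $j$, we get $a=\beta\Delta_{p+1}/2$.

Now let $u$ be standard Gaussian. Then $L=\ln(\|s\|^2/\sigma^2)$ and $\tau=\Delta_{p+1}(L-c_{p+1})$. Let $\mathcal C$ be the cone generated by $\Lambda$. By (9), $T_{p+1}$ is the orthogonal sum of $T_p$ and $\mathcal C$. Therefore
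$$D_{p+1}(u)=\|u\|^2-\operatorname{dist}(u,\mathcal C)^2 .$$
Let $W(\theta)$ be the fraction of the unit sphere lying within distance $\theta$ of $\mathcal C$, and let $X=\|u\|^2$. Since $X$ is independent of the direction of $u$,
$$\Pr\{D_{p+1}(u)>\tau\}=\mathbb E\Big[W\big(\sqrt{1-\tau/X}\big)\mathbf 1\{X>\tau\}\Big]. \tag{19}$$

We next find $W(\theta)$ for small $\theta$. Let $b_k$ be the volume of the unit ball in $\mathbb R^k$. For $\eta>0$, the set $\mathcal K=\{rv:v\in\Lambda,\ 1\le r\le1+\eta\}$ is compact and subanalytic of dimension $d$. By [20, Theorem 0.1], it is the image of a compact $d$-dimensional analytic manifold under an analytic map. It is thus a Lipschitz image of a bounded subset of $\mathbb R^d$. For closed sets of this kind, Minkowski content equals Hausdorff measure [21, 3.2.39]. That is,
$$\operatorname{vol}\{x:\operatorname{dist}(x,\mathcal K)\le\epsilon\}\sim b_{N-d}\,\epsilon^{N-d}\,|\Lambda|\,\frac{(1+\eta)^d-1}{d}\qquad(\epsilon\to0).$$

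Write $x=rw$ with $\|w\|=1$. The sector
$$\{1\le r\le1+\eta,\ \operatorname{dist}(w,\mathcal C)\le\theta\}$$
has volume $b_N[(1+\eta)^N-1]W(\theta)$ and lies within $(1+\eta+o(1))\theta$ of $\mathcal K$. Conversely, the $\epsilon$-neighborhood of $\mathcal K$ lies in the sector
$$\{1-\epsilon\le r\le1+\eta+\epsilon,\ \operatorname{dist}(w,\mathcal C)\le\epsilon/(1-\epsilon)\}.$$
Compare volumes, let $\theta,\epsilon\to0$, and then let $\eta\to0$. This gives
$$W(\theta)\sim\frac{|\Lambda|\,b_{N-d}}{Nb_N}\,\theta^{N-d}. \tag{20}$$

Equations (19) and (20) also apply when $\mathcal C$ is a $d$-dimensional subspace. In that case $|\Lambda|=d\,b_d$, and (19) equals $\Pr\{\chi^2_d>\tau\}$. For any fixed $\eta>0$, the contribution of $X>(1+\eta)\tau$ to (19) is $o(\Pr\{\chi_d^2>\tau\})$. On the remaining range, the argument of $W$ is at most $\sqrt\eta$. Comparing $\mathcal C$ with a subspace through (20), and letting $\eta\to0$, we obtain
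$$\Pr\{D_{p+1}(u)>\tau\}\sim\frac{|\Lambda|}{d\,b_d}\Pr\{\chi^2_d>\tau\}\sim\frac{|\Lambda|}{(2\pi)^{d/2}}\,\tau^{d/2-1}e^{-\tau/2}.$$

For $j\ge p+2$, we have $D_j(u)\le X$. Order $j$ thus contributes at most $e^{-\Delta_jL/2}L^{O(1)}$ to $F(L)$, which is negligible because $\Delta_j>\Delta_{p+1}$. Since $P_e\sim F(L)$, (10) follows. ∎

## Appendix D: Proof of Lemma 2

We use a standard density-point argument from geometric measure theory. At each point $s$ of the submanifold, $T_p(s)$ is the tangent space, so it is linear. By Lemma 3 and scaling,
$$g_n(s,v):=n\operatorname{dist}(s+v/n,S_{p+1})\to g(s,v):=\operatorname{dist}(v,T_{p+1}(s)).$$

Fix $v\in\mathbb Q^N$. By Egorov's theorem, almost all of the submanifold is covered by countably many compact sets $\mathcal K$ on which this convergence is uniform. On each of them $g(\cdot,v)$ is continuous.

Let $s\in\mathcal K$ be a density point of $\mathcal K$ in the submanifold, and let $w\in T_p(s)$. Then there are points $s_n\in\mathcal K$ with $n(s_n-s)\to w$, and
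$$|g_n(s,v+w)-g_n(s_n,v)|\le\|w-n(s_n-s)\|\to0 .$$
Hence $g(s,v+w)=g(s,v)$. For almost every $s$, this holds for all rational $v$ and all $w\in T_p(s)$. By continuity it holds for all $v$. The zero set $T_{p+1}(s)$ of $g(s,\cdot)$ is therefore invariant under $T_p(s)$. ∎

## Appendix E: Proof of Theorem 5

A sampled sinusoid $\alpha_1\cos\omega n+\alpha_2\sin\omega n$ is polynomial in $(\alpha_1,\alpha_2,\cos\omega,\sin\omega)$. Hence each $S_i$ is semialgebraic, and Assumption B holds. The tangent cones must account for merging frequencies and unbounded amplitudes. We control these with Prony's annihilating filters.

We use the nonsingularity of the confluent Vandermonde matrix. That is, for distinct nonzero $z_i$, the sequences $n^rz_i^n$ with $0\le r<\mu_i$ are linearly independent on any $\sum_i\mu_i$ consecutive samples. Call $\omega\in(0,\pi)$ *ordinary* if it differs from all $\omega_i$, and let $U_\omega=\operatorname{span}\{\cos\omega n,\sin\omega n\}$. Since $N\ge4p+4$, we have $\dim V=3p$, and
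$$V+U_\omega+U_{\omega'}\text{ is a direct sum for distinct ordinary }\omega,\omega'. \tag{21}$$

Let $(Jv)[n]=(v[n-1]+v[n+1])/2$. This operator shortens the record by one sample at each end, and it multiplies a sinusoid of frequency $\omega$ by $\cos\omega$. If $Q$ is a monic polynomial of degree $r\le p+1$, then $Q(J)$ maps $\mathbb R^N$ onto $\mathbb R^{N-2r}$.

The components $s_1,\dots,s_p$ of $s$ remain independent on the shortened record. Let $Y$ denote their span there. Then
$$Q(J)s=\sum_iQ(\cos\omega_i)s_i\in Y,$$
and the space $\mathcal E(Q)=\{v:Q(J)v\in Y\}$ has dimension $2r+p$.

Let $t_\ell\in S_r$ tend to $s$. Each $t_\ell$ is annihilated by $Q_\ell(J)$ for some monic $Q_\ell$ of degree $r$ with all roots in $[-1,1]$. These polynomials form a compact set, so $Q_\ell\to Q$ along a subsequence. Then $Q(J)s=0$, and hence $Q(\cos\omega_i)=0$ for all $i$.

This is impossible for $r=p-1$, so $s$ has true order $p$. For $r=p$ it forces $Q$ to equal $Q_*(z)=\prod_i(z-\cos\omega_i)$. For $r=p+1$ it forces $Q$ to equal $Q^\omega(z)=(z-\cos\omega)Q_*(z)$ for some $\omega\in[0,\pi]$.

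If in addition $(t_\ell-s)/\sigma_\ell\to v$, then
$$Q(J)v=-\lim_\ell Q_\ell(J)s/\sigma_\ell\in Y .$$
We conclude that
$$T_p\subseteq\mathcal E(Q_*),\qquad T_{p+1}\subseteq\bigcup_{0\le\omega\le\pi}\mathcal E(Q^\omega). \tag{22}$$

Differentiating $s$ in its $3p$ parameters gives $V\subseteq T_p$. Comparing dimensions, $T_p=V=\mathcal E(Q_*)$. Every $\mathcal E(Q^\omega)$ contains $V$, because $J$ multiplies each $s_i$ by a scalar.

For ordinary $\omega$, adding a small sinusoid shows that $V+U_\omega\subseteq T_{p+1}$. This space lies in $\mathcal E(Q^\omega)$, and by (21) both have dimension $3p+2$, so they are equal. Now $\mathcal E(Q^\omega)$ is the kernel of a linear map of constant rank that depends analytically on $\omega$. It therefore varies analytically on $[0,\pi]$. Since $T_{p+1}$ is closed, the second inclusion in (22) is an equality.

Thus (9) holds, and the projector onto $\mathcal E(Q^\omega)\cap V^\perp$ is the analytic extension of $P(\omega)$. The set $\Lambda$ is the union of the unit circles in the ranges of the $P(\omega)$. By (21), the circles for distinct ordinary $\omega$ are disjoint. Hence $\Lambda$ has dimension two and $d=3$. The finitely many remaining circles have zero area.

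Parametrize the circles smoothly by $v(\omega,\alpha)$, where $\alpha$ is arc length. The component of $\partial_\omega v$ in the range of $P$ is orthogonal to $v$, so it is parallel to $\partial_\alpha v$. Differentiating $v=Pv$ gives $(I-P)\partial_\omega v=P'v$. The area element is therefore $\|P'(\omega)v\|\,d\alpha\,d\omega$. This gives the formula for $|\Lambda|$, and (11) follows from (10).

Finally, $D_{p+1}(u)=\max_\omega\|P(\omega)u\|^2$. For fixed $\omega$, the variable $\|P(\omega)u\|^2$ is $\chi^2_2$ distributed, so it exceeds $3\kappa$ with probability $e^{-3\kappa/2}$. Theorem 3(a) now gives (12). ∎

## References

[1] Q. Ding and S. Kay, "Inconsistency of the MDL: On the performance of model order selection criteria with increasing signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[2] H. Akaike, "A new look at the statistical model identification," *IEEE Trans. Autom. Control*, vol. 19, 1974.

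[3] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, 1978.

[4] S. Kay, "Exponentially embedded families: New approaches to model order estimation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, 2005.

[5] D. F. Schmidt and E. Makalic, "The consistency of MDL for linear regression models with increasing signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[6] P. Stoica and P. Babu, "On the proper forms of BIC for model order selection," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[7] S. Kallummil and S. Kalyani, "High SNR consistent linear model order selection and subset selection," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[8] S. Kallummil and S. Kalyani, "High SNR consistent compressive sensing," arXiv:1703.03596.

[9] P. B. Gohain and M. Jansson, "Robust information criterion for model selection in sparse high-dimensional linear regression models," arXiv:2206.08731.

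[10] B. Nadler and A. Kontorovich, "Model selection for sinusoids in noise: Statistical analysis and a new penalty term," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[11] A. Kharin, "Estimating the number of superimposed sinusoids," arXiv:2010.11114.

[12] H. Chernoff, "On the distribution of the likelihood ratio," *Ann. Math. Statist.*, vol. 25, 1954.

[13] M. Drton, "Likelihood ratio tests and singularities," *Ann. Statist.*, vol. 37, 2009.

[14] H. Hotelling, "Tubes and spheres in n-spaces, and a class of statistical problems," and H. Weyl, "On the volume of tubes," *Amer. J. Math.*, vol. 61, 1939.

[15] R. B. Davies, "Hypothesis testing when a nuisance parameter is present only under the alternative," *Biometrika*, vol. 74, 1987.

[16] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[17] T. Kaiser and J. Ruppert, "Asymptotics of parameterized exponential integrals given by Brownian motion on globally subanalytic sets," arXiv:1710.07085.

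[18] P. Ievlev, "Laplace asymptotics near stratified minimum sets," arXiv:2608.02626.

[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[20] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[21] H. Federer, *Geometric Measure Theory*, Springer, 1969.
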